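# Local Optimality of a Stochastic Subgradient Method for Distributionally Robust Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single time-scale subgradient method for mean–semideviation robust learning is known to approach stationary points when the loss is non-convex and non-smooth. Such points include cusps and degenerate saddles. We prove that, in the long run, the method selects local minimizers. We assume a generalized differentiable loss, finitely many stationary values, and a bounded perturbation of the estimates whose amplitude may be arbitrarily small. With a constant stepsize $\tau$, the long-run fraction of iterations spent in any compact set of interior non-minimizers is exponentially small in $1/\tau$. No genericity, subdifferential regularity, or strict saddle condition is needed. The same statement is false without subgradient averaging. For definable problems with interior stationary points, we identify exactly the sets that retain the method, and we deduce global optimality for wide ReLU networks with one hidden layer. The main tool is a Harnack-type estimate showing that weak noise can steer the averaged method through any Lipschitz landscape.

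## 1. Introduction

Distributionally robust learning minimizes the worst expected loss over a family of data distributions. For the family associated with the mean–semideviation risk, the problem is

$$\min_{x\in X}F(x),\qquad F(x)=f(x,h(x)),\tag{1}$$

$$f(x,u)=\mathbb E\big[\ell(x,D)+\varkappa\max(0,\ell(x,D)-u)\big],\qquad h(x)=\mathbb E[\ell(x,D)].$$

Here $\ell$ is the loss, $D$ is the random data, and $\varkappa\in[0,1]$ is the robustness level. Gürbüzbalaban, Ruszczyński and Zhu (2020) proposed the *single time-scale* (STS) method for (1), building on Ruszczyński (2020, 2021). They established convergence to stationary points for losses with upward and downward cusps. Zhu et al. (2023) obtained rates for weakly convex losses, and Le (2023) analyzed the related stochastic heavy ball method. All these results concern stationarity, which an upward cusp satisfies just as a minimizer does. We ask whether the method finds minimizers.

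For smooth functions, noise prevents convergence to strict saddles (Pemantle, 1990; Barakat et al., 2021). Bianchi et al. (2024) and Davis et al. (2026) proved that the subgradient method finds local minimizers of almost every linear perturbation of a definable function that is weakly convex or subdifferentially regular. Upward cusps violate both conditions. Li (2026) and Li and Hu (2026) recently showed that the conclusion then fails: under bounded noise, the subgradient method can be captured by a point having directions of linear descent. Li and Hu also showed that noise of full support prevents convergence to a given point that is not limiting-critical.

For constant stepsizes, Azizian et al. (2024) proved concentration of stochastic gradient descent near minimizers of smooth functions, using the theory of Freidlin and Wentzell (2012). In the non-smooth case, Bianchi et al. (2022) obtained concentration near Clarke stationary points. The lower probability bounds of that theory require the noise to steer the iterates. At a cusp, however, the subgradients can be far larger than the noise.

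**The role of averaging.** With subgradient averaging, an iteration nearly preserves volume in the space of positions and velocities, however irregular the subgradients are. Noise enlarges the reachable set, and the subgradients cannot compress it again. This idea is classical in the control of smooth conservative systems (Lobry, 1974). We make it quantitative for discontinuous forces in discrete time. We use small powers of densities, as in Moser (1964), and comparison along controlled trajectories, as in Guerand and Mouhot (2022).

**Contributions.** Theorem 4 shows that arbitrarily weak noise can bring the STS method nearly to rest at any prescribed nearby point, or else below that point's level, at a vanishing large-deviation cost. Theorem 5 deduces exponential concentration near local minimizers. Theorem 6 shows that, for definable problems, the method also leaves every plateau that has a downhill exit. Corollary 7 gives global optimality for robust training of wide ReLU networks. We know of no earlier guarantee of local optimality for non-generic, non-regular functions under weak bounded noise. The case $\varkappa=0$ covers the stochastic heavy ball method with momentum $1-a\tau$.

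The results are asymptotic. The transient lasts at most $e^{\varepsilon/\tau}$ iterations for every $\varepsilon>0$ and small $\tau$. We do not claim a polynomial bound.

## 2. The single time-scale method with a constant stepsize

A function $\phi$ is *generalized differentiable* (Norkin, 1980) if it has an upper semicontinuous multifunction $\partial\phi$, with nonempty convex compact values, such that

$$\phi(y)=\phi(x)+\langle g,y-x\rangle+o(|y-x|)\quad\text{as }y\to x,\text{ uniformly in }g\in\partial\phi(y).\tag{2}$$

Such a function is locally Lipschitz, and $\partial\phi$ contains its Clarke subdifferential. We assume the following.

- **(A1)** $X\subset\mathbb R^n$ is convex and compact.
- **(A2)** Each $\ell(\cdot,D)$ is generalized differentiable. Both $\ell$ and $\partial\ell$ are jointly measurable, and bounded on bounded sets of $x$, uniformly in $D$.

The class is closed under composition and expectation (Mikhalevich et al., 1987, Thms. 1.6 and 23.1). Thus $h$ and $f$ are generalized differentiable, with $\partial h=\mathbb E[\partial\ell]$. The set $\partial f(x,u)$ consists of the vectors $(g_x,g_u)=\mathbb E[((1+\varkappa\lambda)g,-\varkappa\lambda)]$, where $g\in\partial\ell(x,D)$ and $\lambda$ is a subgradient of $\max(0,\cdot)$ at $\ell(x,D)-u$. Define

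$$\Phi(x,e)=f(x,h(x)+e),$$

$$\mathcal G(x,e)=\operatorname{conv}\{g_x+g_uJ:\ (g_x,g_u)\in\partial f(x,h(x)+e),\ J\in\partial h(x)\}.$$

Then $\Phi(x,0)=F(x)$, and $\Phi$ is 1-Lipschitz in $e$. The stationary set is $X^*=\{x\in X:0\in\mathcal G(x,0)+N_X(x)\}$, where $N_X$ is the normal cone.

Fix a measurable selection $g(x,D)\in\partial\ell(x,D)$. For a pair $\mathbf D=(D_1,D_2)$ of independent samples, let

$$G(x,u,\mathbf D)=g(x,D_1)+\varkappa\,\mathbf 1_{\{\ell(x,D_1)\ge u\}}\big(g(x,D_1)-g(x,D_2)\big).$$

Its mean belongs to $\mathcal G(x,u-h(x))$. Given $a,b,c>0$ and $\tau<\min(1,1/a,1/b)$, the method draws a fresh pair at each iteration and sets

$$\begin{aligned}
x^{k+1}&=x^k+\tau\big(\operatorname{Proj}_X(x^k-z^k/c)-x^k\big),\\
z^{k+1}&=z^k+a\tau\big(G(x^{k+1},u^k,\mathbf D^{k+1})+\zeta_z^{k+1}-z^k\big),\\
u^{k+1}&=u^k+\langle g(x^{k+1},D_2^{k+1}),x^{k+1}-x^k\rangle+b\tau\big(\ell(x^{k+1},D_1^{k+1})+\zeta_u^{k+1}-u^k\big).
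\end{aligned}\tag{3}$$

We need two more assumptions.

- **(A3)** The perturbations $\zeta^k=(\zeta_z^k,\zeta_u^k)\in\mathbb R^{n+1}$ are i.i.d., bounded, centered, and independent of the data. Their law dominates a positive multiple of Lebesgue measure on a neighborhood of $0$.
- **(A4)** The set $F(X^*)$ of *stationary values* is finite.

The uniform law on an arbitrarily small ball satisfies (A3). Assumption (A4) holds for definable problems, as shown before Theorem 6.

The new values of $z$ and $u$ are convex combinations of the old values and bounded quantities. Hence the iterates stay in a compact invariant set independent of $\tau$. All our estimates are uniform over initial points in that set.

## 3. Convergence analysis

Multiplying $\ell,z,u,\zeta$ by $a/c$, we may assume $c=a$. Let $\mathcal F_k$ be the history up to $(x^k,z^k,u^k)$. We use the $\mathcal F_k$-measurable state

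$$w^k=(x^{k+1},v^k,e^k),\qquad v^k=-z^k/a,\qquad e^k=u^k-h(x^{k+1}).$$

The letter $C$ denotes constants independent of $\tau$ and of the scales $s,r,\eta$ introduced below. The limiting system is

$$\dot x=\operatorname{Proj}_X(x+v)-x,\qquad \dot v\in-av-\mathcal G(x,e),\qquad \dot e=-be.\tag{4}$$

We consider its solutions in a fixed compact subset of $X\times\mathbb R^{n+1}$ containing all states. In these variables, the Lyapunov function of Gürbüzbalaban et al. (2020) becomes

$$W(x,v,e)=\Phi(x,e)+\tfrac12|v|^2-\tfrac12\operatorname{dist}(x+v,X)^2+2|e|\ \ge\ F(x).$$

The first two lemmas use standard arguments (cf. Ruszczyński, 2020; Bolte and Pauwels, 2021).

**Lemma 1.** *Along every absolutely continuous path $(x(t),e(t))$, for almost all $t$,*

$$\Big|\tfrac{d}{dt}\Phi(x,e)-\langle\hat g,\dot x\rangle\Big|\le|\dot e|\qquad\text{for all }\hat g\in\mathcal G(x,e).$$

*Moreover, $\mathcal G(x,e)=\{\nabla_x\Phi(x,e)\}$ for almost all $(x,e)$.*

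**Proof.** Let $\phi$ satisfy (2), let $y(t)$ be absolutely continuous, and let $g(t)\in\partial\phi(y(t))$ be measurable. Take a time at which $y$ and $\phi\circ y$ are differentiable and $g$ is approximately continuous. Then (2) gives $(\phi\circ y)'=\langle g,\dot y\rangle$. A countable dense family of selections extends this to all subgradients, almost everywhere.

Applying this to $h$ and $f$ gives $\frac d{dt}\Phi=\langle g_x+g_uJ,\dot x\rangle+g_u\dot e$, where $|g_u|\le1$. This proves the inequality. The last claim follows by using lines parallel to the $x$-axes and Fubini's theorem. ∎

**Lemma 2.** *Assume (A1)–(A4).*

*(i) For all $T,\delta>0$ there is $c_0>0$ such that, for small $\tau$, the following has probability at least $1-e^{-c_0/\tau}$ given $\mathcal F_k$: some solution of (4) satisfies $|w^{k+j}-w(j\tau)|\le\delta$ for $0\le j\le\lceil T/\tau\rceil$.*

*(ii) $W$ is nonincreasing along solutions. If it is constant on $[0,\infty)$, then $x\in X^*$ is constant, $v\in N_X(x)$, $e=0$, and $W=F(x)$.*

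*(iii) Suppose $I=[\lambda_1,\lambda_2]$, with $\lambda_1<\lambda_2$, contains no stationary value. Then all solutions starting in $\{W\le\lambda_2\}$ reach $\{W<\lambda_1\}$ by a common finite time. For some $c_I>0$ and all small $\tau$, the expected number of upcrossings of $I$ by $W(w^k)$ in $N$ steps is at most $Ne^{-c_I/\tau}$.*

**Proof.** (i) The increments of $(z,u)$ differ from their conditional means by $\tau$ times bounded martingale differences. By Azuma's inequality, the accumulated differences stay below any fixed $\delta_1$ over the time interval, except with probability exponentially small in $1/\tau$.

Let $\tau,\delta_1\to0$ along paths with this property. Their interpolations are equi-Lipschitz. By the closure theorem for upper semicontinuous convex-valued maps (Aubin and Cellina, 1984), each limit satisfies the first two relations in (4) and $\dot u\in\langle\partial h(x),\dot x\rangle-be$. The chain rule for $h$ gives $\dot e=-be$. Claim (i) follows by contradiction.

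(ii) The projection inequality gives $\langle v-\dot x,\dot x\rangle\ge0$. If $\dot v=-av-\hat g$, the two middle terms of $W$ have derivative

$$\langle\dot x,\dot v\rangle-\langle v-\dot x,\dot x\rangle\le-a|\dot x|^2-\langle\hat g,\dot x\rangle.$$

Lemma 1 yields $\dot W\le-a|\dot x|^2-b|e|$. If $W$ is constant, then $e=0$ and $\dot x=0$, so $v\in N_X(x)$. The distance from $-av(t)$ to $\mathcal G(x,0)$ tends to zero, and therefore $x\in X^*$.

(iii) If the first claim failed, compactness would give a solution with $W\in I$ forever. A limit of its time shifts would have constant $W\in I$, contradicting (ii). The claim also holds for a slightly larger interval, with some time $T$.

Divide the iterations into blocks of length $\lceil T/\tau\rceil$, and put $d=(\lambda_2-\lambda_1)/3$. Call a block good if the event in (i) occurs with a sufficiently small $\delta$. Within a good block, $W$ never rises by more than $d$. If it starts below $\lambda_2$, it ends below $\lambda_1+d$. Thus every upcrossing uses a step from a bad block. Distinct upcrossings use distinct steps, so (i) gives the bound. ∎

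We turn to lower bounds on probabilities. Write $p=(v,e)$. Fix $\sigma>0$ and a Borel control $q(x)\in[-\sigma,\sigma]^{n+1}$. The *auxiliary chain* applies the random map $\mathsf T:(x,p)\mapsto(x^+,p^+)$ given by

$$p^+=p+\tau\big(\Gamma(x,e,\mathbf D)+q(x)+\xi\big),\qquad x^+=x+\tau v^+.\tag{5}$$

Here $\xi$ is uniform on $[-\sigma,\sigma]^{n+1}$ and independent of $\mathbf D$, and

$$\Gamma=(\Gamma_v,\Gamma_e)=\big(-G(x,h(x)+e,\mathbf D),\ b(\ell(x,D_1)-h(x))\big).$$

We set $\Gamma=0$ for $x\notin X$, so $\Gamma$ is bounded.

The map $\mathsf T$ shifts $v$ by a function of $(x,e)$, then $e$ by a function of $x$, and finally $x$ by a function of $v$. It is therefore a volume-preserving bijection. Densities evolve by $\rho_{j+1}=\mathbb E[\rho_j\circ\mathsf T^{-1}]$.

Let $\rho_0$ be the indicator of a bounded set, so that $0\le\rho_j\le1$. For $\alpha\in(0,1)$, define

$$\psi_j=\rho_j^\alpha,\qquad \beta_j=\psi_{j+1}-\mathbb E[\psi_j\circ\mathsf T^{-1}],\qquad \omega_j=\beta_j+2\alpha\psi_{j+1}.$$

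Jensen's inequality gives $\beta_j\ge0$. An *$s$-box* is a coordinate box with half-widths $s^2$ in $x$, $s$ in $v$, and at most $s$ in $e$. It is *full* if the last half-width equals $s$. Put $N(s)=2\lceil8s/\tau\rceil$.

The next lemma says that $\psi_j$ is nearly constant on boxes unless its integral is growing.

**Lemma 3.** *Let $\tau\le s\le1$ and $l\ge N(s)$. Let $B$ be an $s$-box and $\Delta\in B-B$. Then*

$$\int_U|\psi_l(w+\Delta)-\psi_l(w)|\,dw\le C\sum_{j=l-N(s)}^{l-1}\int_{U'}\omega_j\tag{6}$$

*in each of the following cases:*

*(a) $U=U'=\mathbb R^{2n+1}$;*

*(b) $U=B$ is centered at $(x',0,0)$ and has $e$-half-width $\eta$, the set $U'$ is the concentric box with half-widths $(Cs^2,Cs,4\eta)$, and $\tau$ is small in terms of $s,\eta$.*

*The constants do not depend on $\alpha$, $q$, or $\rho_0$.*

**Proof.** Where $\rho_{j+1}>0$, the ratio $\rho_j\circ\mathsf T^{-1}/\rho_{j+1}$ has mean one. Since $(t^\alpha-1)_+\le\alpha t$,

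$$\mathbb E|\psi_j\circ\mathsf T^{-1}-\psi_{j+1}|=\beta_j+2\,\mathbb E(\psi_j\circ\mathsf T^{-1}-\psi_{j+1})_+\le\omega_j.\tag{7}$$

We first replace the actual force by an arbitrary bounded one. Fix $x$ and $\mathbf D$, and put

$$Sp=p+\tau(\Gamma+q),\qquad \psi^+(p)=\psi_{j+1}(x+\tau v,p),$$

$$m(p)=\mathbb E_\xi|\psi_j(x,p)-\psi^+(Sp+\tau\xi)|.$$

If $|y|_\infty\le\sigma$, then $\xi+y$ lies in $[-\sigma,\sigma]^{n+1}$ with probability at least $2^{-n-1}$. On this event, compare both $\psi^+(Sp+\tau\xi)$ and $\psi^+(Sp+\tau\xi+\tau y)$ with $\psi_j(x,p)$. Because $S$ preserves volume,

$$\int|\psi^+(p+\tau y)-\psi^+(p)|\,dp\le C\int m.$$

By iteration, this holds for $y$ in any fixed bounded set. The random vector $(Sp-p)/\tau+\xi$ is bounded and has a bounded density, so

$$|\psi_j(x,p)-\psi^+(p)|\le m(p)+C\int_{|y|\le C}|\psi^+(p+\tau y)-\psi^+(p)|\,dy.$$

Let $\mathsf A_y$ be the map (5) with $\Gamma+q+\xi$ replaced by a constant $y$. Integrating over $(x,p)$, averaging over $\mathbf D$, and using (7), we obtain

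$$\int|\psi_{j+1}\circ\mathsf A_y-\psi_j|\le C\int\omega_j,\qquad |y|_\infty\le1.\tag{8}$$

Now compare two motions of $N=N(s)$ steps from the same point. The first uses $\mathsf A_0$ throughout. The second uses $\mathsf A_{y'}$ for $N/2$ steps and then $\mathsf A_{y''}$. With $t=N\tau/2\ge8s$, their endpoints differ by

$$\Delta_p=t(y'+y''),\qquad \Delta_x=t^2y'_v+\tfrac12(t+\tau)\Delta_v.$$

Every $\Delta\in B-B$ is obtained with $|y'|_\infty,|y''|_\infty\le1$ and $y'_e=y''_e$. All these maps preserve volume, so summing (8) along both motions proves (a).

For (b), note that (8) compares only points at distance $O(\tau)$ when velocities are bounded. If the first motion ends in $B$, both motions and their $O(\tau)$-neighborhoods lie in $U'$. ∎

We use (6) through the oscillation

$$\operatorname{osc}_B\psi=\frac1{|B|}\int_B\int_B|\psi(w)-\psi(w')|\,dw\,dw'\le\frac1{|B|}\int_{B-B}\int_B|\psi(w+\Delta)-\psi(w)|\,dw\,d\Delta.$$

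By Markov's inequality,

$$\operatorname{osc}_B\psi\le\theta\int_B\psi\quad\Longrightarrow\quad \psi\ge\frac1{2|B|}\int_B\psi\ \text{ outside a fraction }2\theta\text{ of }B.\tag{9}$$

**Theorem 4.** *Assume (A1)–(A3) and let $\bar x\in\operatorname{int}X$. There are $C,s_0>0$ with the following property. For $0<s\le s_0$, $|x'-\bar x|\le s^2$, and $\delta>0$, there are $\delta',\tau_0>0$ such that, if $\tau\le\tau_0$ and*

$$|x^{k+1}-\bar x|\le s^2,\qquad |v^k|\le s,\qquad|e^k|\le s,$$

*then, with probability at least $e^{-Cs/\tau}$ given $\mathcal F_k$, the state enters*

$$\{w:|w-(x',0,0)|\le\delta\}\ \cup\ \{W\le F(x')-\delta'\}\tag{10}$$

*within $Cs/\tau$ iterations.*

**Proof.** We divide the proof into four steps.

*Step 1: Reduction to the Auxiliary Chain.* Near $(\bar x,0,0)$ the projection is inactive. There (3) reads $x^+=x+\tau v^+$ and

$$v^+=v+\tau(\Gamma_v-av-\zeta_z),\qquad e^+=e+\tau\big(\Gamma_e+b\zeta_u+O(|v|+|v^+|+|e|)\big).$$

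The remainder does not depend on $\zeta_u$. Given $\mathbf D$, the map from $\zeta$ to $p^+$ is thus triangular with constant Jacobian.

By (A3), we can fix $\sigma,\vartheta>0$ and a neighborhood of $(\bar x,0,0)$ on which the true transition law dominates $\vartheta$ times that of (5), for every control $q$. Paths of $Cs/\tau$ steps remain in this neighborhood if $s_0$ is small. The factor $\vartheta^{Cs/\tau}$ is affordable. It therefore suffices to prove the claim for (5), with controls that we may change at deterministic times.

*Step 2: Spreading to a Fixed Volume.* Use $q=0$. After one step, $x$ has a density bounded by $C\tau^{-2n}$. The next value of $p$ has a conditional density bounded by $C\tau^{-n-1}$. After two steps, the state therefore has a density bounded by $C\tau^{-3n-1}$ and supported in a full $C\tau$-box. For small $\tau$, this density is at least $1$ on a fixed fraction $c_1\le1/2$ of the box.

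Suppose the density is at least $e^{-M}$ on a set $A$ filling a fraction $c_1$ of a full $r$-box, where $r\ge\tau$. We claim that, after at most $Cr/\tau$ further steps, it is at least $e^{-M-Cr/\tau}$ on half of a full $2r$-box.

By linearity, it suffices to evolve $\rho_0=\mathbf 1_A$. Take $\alpha=\theta\tau/r$ and run $L$ windows of $N(2r)$ steps. We will choose $\theta$ small and then $L$ large. Tile the space by full $2r$-boxes. Since the forces are bounded, each $\psi_j$ is supported in at most $CL^{3n+1}$ tiles. Thus $Z_j=\int\psi_j$ satisfies

$$Z_{j+1}-Z_j=\int\beta_j\ge0,\qquad Z_j\le CL^{3n+1}Z_0.$$

If $(1-\theta)^{-L}>CL^{3n+1}$, some window, ending at $l$, has $Z_l-Z_{l-N(2r)}\le\theta Z_l$. Since $\alpha N(2r)\le34\theta$, Lemma 3(a) gives

$$\sum_{\text{tiles }B}\operatorname{osc}_B\psi_l\le C\theta Z_l\le Z_l/8$$

for a small constant $\theta$.

Tiles with $\operatorname{osc}_B\psi_l>\frac14\int_B\psi_l$ carry at most half of $Z_l$. Tiles on which the mean of $\psi_l$ is below a small constant $c_2$, depending on $L$, carry less than half. Some tile is of neither kind. By (9), on half of it we have $\rho_l\ge(c_2/2)^{1/\alpha}\ge e^{-Cr/\tau}$. This proves the claim.

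Double $r$ until it lies in $[s,2s)$. The times and exponents form geometric sums. After at most $Cs/\tau$ steps, the density is therefore at least $e^{-Cs/\tau}$ on a set $A$ with $|A|\ge s^{3n+1}/C$. On this set, $|x-x'|\le Cs^2$ and $|p|\le Cs$.

*Step 3: Resetting the Tracking Error.* Put $r_*=\min(s,\delta)/C$ with a large $C$, and $\eta=r_*^2/6$. Let $B(r)$ be the box centered at $(x',0,0)$ with half-widths $(r^2,r,\eta)$.

For some $|e_0|\le Cs$, the set $A'=A\cap\{|e-e_0|\le\eta/2\}$ has volume at least $s^{3n}\eta/C$. Apply for $Cs/\tau$ steps a constant control in $e$ whose total displacement is $-e_0$. The other increments of $e$ form a martingale with variance $O(\tau)$.

For small $\tau$, at least half the mass of $\mathbf 1_{A'}$ thus ends in $B(r_0)$, where $r_0=Cs$. Its density remains at most $1$. Hence that density is at least $c_3$ on a fraction $c_3$ of $B(r_0)$, where $c_3\in(0,1/2]$ is independent of $s,\eta,\tau$.

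*Step 4: Focusing.* Let $r_*\le r\le r_0$. Suppose the density is at least $e^{-M}$ on $A\subset B(r)$, with $|A|\ge c_3V$ and $V=|B(r)|$. We claim that, within $Cr/\tau$ steps, one of the following occurs:

- the density is at least $e^{-M-Cr/\tau}$ on half of $B(r/2)$;
- the set $\{W\le F(x')-r^2\}$ has probability at least $e^{-M-Cr/\tau}$.

Use the control $q=(-\sigma\nabla|x-x'|,0)$, set to zero at $x'$. The corresponding energy is

$$H(w)=\Phi(x,e)-\Phi(x',e)+\sigma|x-x'|+\tfrac12|v|^2.$$

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$, define

$$\varphi_R=\chi\Big(\frac{H}{Rr^2}\Big)\,\chi\Big(\frac{\sigma|x-x'|}{4Rr^2}\Big)\,\chi\Big(\frac{|e|}{R\eta}\Big).$$

This function is Lipschitz. Its support has volume at most $C_RV$, and $|v|\le C_Rr$ there. Let $O_R$ be the part of the support where $\sigma|x-x'|\ge4Rr^2$. On $O_R$,

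$$W\le F(x')+6R\eta-2Rr^2\le F(x')-r^2.\tag{11}$$

By Rademacher's theorem and dominated convergence, as $\tau\to0$,

$$\frac{\mathbb E[\varphi_R\circ\mathsf T]-\varphi_R}{\tau}\longrightarrow\langle v,\nabla_x\varphi_R\rangle+\langle\mathbb E\Gamma+q,\nabla_p\varphi_R\rangle\quad\text{in }L^1.$$

Lemma 1 gives $\mathbb E\Gamma=(-\nabla_x\Phi,0)$ almost everywhere on the support. The operator on the right therefore annihilates $H$ and $e$. Consequently, the limit vanishes outside $O_R$ and is bounded by $C_R/r$.

Evolve $\rho_0=\mathbf 1_A$ with $\alpha=\theta\tau/r$. Since $0\le\psi_j\le1$, we have, uniformly in $j$,

$$\int\psi_{j+1}\varphi_R-\int\psi_j\varphi_R\ \ge\ \int\beta_j\varphi_R-\frac{C_R\tau}{r}\int_{O_R}\psi_j-o(\tau).\tag{12}$$

Choose $R_1$ so that $\varphi_{R_1}=1$ on $B(r)$. Choose a concentric $Cr$-box $B^*$, of $e$-half-width $2R_1\eta$, containing the support of $\varphi_{R_1}$. Choose $R_2$ so that $\varphi_{R_2}=1$ on the set $U'$ that Lemma 3(b) associates with $B^*$. The constants in these choices are independent of $r,\eta,\theta,\tau$. Run $\lceil1/\theta\rceil$ windows of the length required for $B^*$, and put $O=O_{R_1}\cup O_{R_2}$.

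Suppose $\int_O\psi_j\ge\theta^2V$ at some step. Jensen's inequality gives $\int_O\rho_j\ge\theta^2V(\theta^2/C)^{1/\alpha}$. For fixed $\theta$ and small $\tau$, this is at least $e^{-Cr/\tau}$. By (11), the second alternative holds.

Otherwise, the negative terms in (12) sum to at most $C\theta V$ for small $\tau$. Taking $\theta$ small and using $R_1$ and $R_2$, respectively, we obtain

$$\int_{B^*}\psi_j\ge c_3V/2\ \text{ for all }j,\qquad \sum_j\int_{U'}\beta_j\le CV.$$

Some window, ending at $l$, thus has $\sum\int_{U'}\omega_j\le C\theta V$. By Lemma 3(b), $\operatorname{osc}_{B^*}\psi_l\le C\theta\int_{B^*}\psi_l$. The box $B(r/2)$ occupies a fixed fraction of $B^*$. For a sufficiently small constant $\theta$, (9) gives $\psi_l\ge1/C$ on half of $B(r/2)$. This is the first alternative.

Starting from $r_0$, halve $r$ until the second alternative occurs or $r<r_*$. In the latter case, $B(r)$ lies in the ball in (10), and its volume is bounded below independently of $\tau$. The times and exponents again sum to at most $Cs/\tau$. The theorem follows with $\delta'=r_*^2$. ∎

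This proof used only Lipschitz continuity, boundedness of the estimates, and their unbiasedness almost everywhere. We can now state the main result.

**Theorem 5.** *Assume (A1)–(A4). Let $K\subset\operatorname{int}X$ be a compact set containing no local minimizer of $F$. For every $\varepsilon>0$ there are $c_*,\tau_0>0$ such that*

$$\frac1N\sum_{k=1}^N\mathbb P\{x^k\in K\}\le e^{-c_*/\tau}\qquad\text{for all }\tau\le\tau_0,\ N\ge e^{\varepsilon/\tau}.\tag{13}$$

**Proof.** By compactness, it suffices to prove such a bound for a neighborhood of each state $\bar w=(\bar x,\bar v,\bar e)$ with $\bar x\in K$.

*Step 1: Counting Crossings.* Let $I=[\lambda_1,\lambda_2]$ contain no stationary value, and put $\varepsilon_1=\min(\varepsilon,c_I)/2$. Suppose $W>\lambda_2$ on a neighborhood $\mathcal U$ of $\bar w$. Suppose also that, for some $m=O(1/\tau)$,

$$\mathbb P\big\{W(w^{k+j})<\lambda_1\text{ for some }j\le m\ \big|\ \mathcal F_k\big\}\ge e^{-\varepsilon_1/\tau}\quad\text{whenever }w^k\in\mathcal U.\tag{14}$$

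Each occurrence of this event completes a downcrossing of $I$ within $m$ steps. Each completion serves at most $m$ indices $k$. Downcrossings outnumber upcrossings by at most one, so Lemma 2(iii) gives

$$\sum_{k<N}\mathbb P\{w^k\in\mathcal U\}\le m\,e^{\varepsilon_1/\tau}\big(1+(N+m)e^{-c_I/\tau}\big).$$

For small $\tau$ and $N\ge e^{\varepsilon/\tau}$, this is at most $Ne^{-\varepsilon_1/(2\tau)}$. It remains to find $I$ and $\mathcal U$.

*Step 2: States from Which Descent Is Automatic.* Suppose no solution on $[0,\infty)$ starting at $\bar w$ has constant $W$. By compactness, there are $T,d>0$ such that all solutions starting near $\bar w$ satisfy $W(w(T))<W(\bar w)-3d$. Choose $I\subset(W(\bar w)-2d,W(\bar w)-d)$ without stationary values. Lemma 2(i) gives (14).

*Step 3: Stationary States.* In the remaining case, Lemma 2(ii) gives $\bar w=(\bar x,0,0)$ with $\bar x\in X^*$. Put $\lambda=F(\bar x)$. Choose $\lambda_1<\lambda_2<\lambda$ so that $[\lambda_1,\lambda)$ contains no stationary value. This fixes $\varepsilon_1$.

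Next choose $s$ with $Cs<\varepsilon_1$ in Theorem 4. Since $\bar x$ is not a local minimizer, some $x'$ within distance $s^2$ has $F(x')<\lambda$. For small $\delta$, the set (10) lies in $\{W\le\lambda'\}$ for some $\lambda'<\lambda$. From there, Lemma 2 shows that $W$ falls below $\lambda_1$ in $O(1/\tau)$ steps with probability at least $1/2$. This proves (14). ∎

Theorem 5 also gives an almost sure statement with vanishing stepsizes. Run epochs $j=1,2,\dots$ of $2^j$ iterations with stepsize $\tau_1/j$. By (13) with $\varepsilon=\tau_1\log2$, the expected fractions of the epochs spent in $K$ are summable. Hence, with probability one, the frequency of visits to $K$ tends to zero.

A local minimizer may still lie on a plateau with a downhill exit. For $x\in X$, let $Z(x)$ be the connected component of $\{y\in X:F(y)\le F(x)\}$ containing $x$. Call $x$ a *basin minimizer* if $F$ is constant on $Z(x)$.

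Call the problem *definable* if $X,f,h,\partial f,\partial h$ are definable in an o-minimal structure (van den Dries, 1998). This includes ReLU networks of any depth with squared or logistic loss on a finite data set, when $X$ is a ball.

In this case, $X^*$ has finitely many components, each connected by piecewise smooth paths. Normal vectors to $X$ are orthogonal to such paths, so Lemma 1 shows that $F$ is constant on each component. Thus (A4) holds. Sublevel sets also have finitely many components, so basin minimizers are local minimizers.

**Theorem 6.** *Assume (A1)–(A3). Suppose the problem is definable and $X^*\subset\operatorname{int}X$.*

*(i) The conclusion of Theorem 5 holds for every compact $K\subset X$ containing no basin minimizer.*

*(ii) Let $\bar x$ be a basin minimizer and $U$ a neighborhood of $Z(\bar x)$. There is $c_*>0$ such that, for small $\tau$ and $w^0$ near $Z(\bar x)\times\{0\}\times\{0\}$, the probability of leaving $U$ within $N$ steps is at most $Ne^{-c_*/\tau}$.*

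**Proof.** For (ii), shrink $U$ so that $F\ge F(\bar x)+3d$ on its boundary, for some $d>0$ with no stationary value in $(F(\bar x),F(\bar x)+3d]$. Since $W\ge F$, an exit requires an upcrossing of $F(\bar x)+[d,2d]$. Lemma 2(iii) applies.

For (i), only Step 3 of the preceding proof changes. Let $\bar x$ be a local minimizer that is not a basin minimizer, and put $\lambda=F(\bar x)$. Given $\varepsilon_1>0$, we must lead the method from a neighborhood of $(\bar x,0,0)$ to some set $\{W\le\lambda'\}$ with $\lambda'<\lambda$. We need $O(1/\tau)$ steps and probability at least $e^{-\varepsilon_1/(2\tau)}$.

*Step 1: A Path Across the Plateau.* Join $\bar x$ to a lower point by a definable path $\gamma$ in $Z(\bar x)$. Stop it at the infimum of the times at which $\gamma(t)$ is not a local minimizer, and rescale the parameter to $[0,1]$. The stopped path lies in the closed set $X^*$, so $F=\lambda$ on it. Its points with $t<1$ are local minimizers. Arbitrarily close to $\gamma(1)$ there are points with $F<\lambda$.

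For $0<r\le1$, put

$$\Lambda(t,r)=\max\{|\langle\hat g,\gamma'(t)\rangle|:\ |x-\gamma(t)|+|e|\le r,\ \hat g\in\mathcal G(x,e)\}.$$

Choose maximizers $(x,e,\hat g)$ definably in $(t,r)$. For each $r$, the interval $[0,1]$ splits into a bounded number of pieces on which $\Phi(x,e)$, $e$, and the coordinates of $x-\gamma$ are $C^1$ and monotone in $t$. Each of these functions varies by at most $Cr$ on each piece. By Lemma 1,

$$\Lambda\le\Big|\tfrac d{dt}\Phi(x,e)\Big|+|\dot e|+C|\dot x-\gamma'|\quad\text{a.e.},\qquad\text{so}\qquad\int_0^1\Lambda(t,r)\,dt\le Cr.$$

The limit of $\Lambda(t,r)/r$ as $r\to0$ exists by definability. It is finite for almost all $t$ by Fatou's lemma. Hence the definable function $\sup_{r\le1}\Lambda(t,r)/r$ is finite and continuous outside a finite set. Add to this *exceptional set* the endpoints and the points where $\gamma$ is not $C^2$. On every compact interval avoiding it, we obtain a Verdier-type estimate (cf. Bianchi et al., 2024):

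$$|\langle\hat g,\gamma'(t)\rangle|\le C\big(|x-\gamma(t)|+|e|\big),\qquad\hat g\in\mathcal G(x,e).\tag{15}$$

*Step 2: Slow Transport.* Fix such an interval. Reparametrize its arc by a $C^2$ map $\tilde\gamma$ on $[0,1]$ with zero velocity at both ends. For small $\theta>0$, put $y(t)=\tilde\gamma(\theta t)$, $0\le t\le1/\theta$. For $\delta_1>0$, define

$$\varrho=\sqrt{|x-y|^2+\delta_1^2},\qquad q(t,x)=a\dot y+\ddot y-\theta(x-y)/\varrho.$$

Then $|q|\le C\theta$. Add $q$ to the equation for $v$ in (4), and consider

$$E=\Phi(x,e)-\lambda+2|e|+\tfrac12|v-\dot y|^2+\theta\varrho.$$

Near the arc we have $F\ge\lambda$, so $E\ge|e|+\frac12|v-\dot y|^2+\theta|x-y|$. While $E$ is small, the projection is inactive. Lemma 1 and (15) then give

$$\dot E\le\langle\hat g,\dot y\rangle\le C\theta(|x-y|+|e|)\le CE.$$

If the solution starts within $2\delta_1$ of $(y(0),0,0)$, then $E(0)\le C\delta_1$. By Gronwall's inequality, it ends as close to $(y(1/\theta),0,0)$ as we wish, provided $\delta_1$ is small in terms of $\theta$.

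To realize $q$, change the law of $\zeta$ by adding a density linear in $\zeta_z$ on a small centered cube. By (A3), we can make its mean $(-q,0)$ at relative entropy at most $C|q|^2$. The total relative entropy is at most $C\theta/\tau$. The proof of Lemma 2(i) applies to the changed law and the controlled system, so the transport succeeds under that law with probability at least $1/2$.

The inequality $\mathrm{KL}(Q\|P)\ge Q(A)\log(1/P(A))-\log2$ now shows that it succeeds under the original law with probability at least $e^{-C\theta/\tau}$, for small $\tau$.

*Step 3: Concatenation.* Choose $s$ so that the exponents $Cs$ of Theorem 4 at all exceptional points sum to less than $\varepsilon_1/4$. Between consecutive exceptional points, choose a compact arc whose ends lie within $s^2/2$ of them. Choose the speeds so that the exponents $C\theta$ also sum to less than $\varepsilon_1/4$.

Apply Theorem 4 to reach the start of each arc with the required accuracy $\delta_1$, and Step 2 to traverse it. At $\gamma(1)$, apply Theorem 4 with a point $x'$ satisfying $F(x')<\lambda$. If an earlier application ends in the second set in (10), the goal has already been reached. This gives the required probability and completes the proof. ∎

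## 4. Examples

### 4.1 Robust training of a ReLU network

Let $D=(\mathsf a,\mathsf y)$ be uniform on $m$ data points. Write $x=(\nu_j,\mathsf w_j)_j$ for the network parameters, and set

$$P(x,\mathsf a)=\sum_j\nu_j\max(0,\langle\mathsf w_j,\mathsf a\rangle),\qquad \ell(x,D)=l(P(x,\mathsf a),\mathsf y)+\tfrac\mu2|x|^2.$$

Here $\mu>0$, the function $l$ is the squared or logistic loss, and $\partial\ell$ is given by the chain rule. Let $X$ be a centered ball of squared radius greater than $(2/\mu)\max_il(0,\mathsf y_i)$.

**Corollary 7.** *Assume (A3), and suppose the network has at least $2m$ hidden units. For every $\varkappa\in[0,1]$, the conclusion of Theorem 5 holds for every compact $K\subset X$ containing no global minimizer of $F$.*

**Proof.** By homogeneity of $P$ and convexity of $l$, every $g\in\partial\ell(x,D_i)$ satisfies

$$\langle g,x\rangle=2l'(P,\mathsf y_i)P+\mu|x|^2\ge\mu|x|^2-2l(0,\mathsf y_i).$$

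For $\hat g\in\mathcal G(x,0)$, the number $\langle\hat g,x\rangle$ is a convex combination of these quantities. Indeed, the weights $(1+\varkappa\lambda_i-\varkappa\,\mathbb E\lambda)/m$ are nonnegative and sum to one. Hence $\langle\hat g,x\rangle>0$ on the boundary of $X$, and $X^*\subset\operatorname{int}X$.

It remains to show that basin minimizers are global. We use a familiar rescaling argument (Haeffele and Vidal, 2017; Venturi et al., 2019). The risk measure is convex, monotone, and translation equivariant. Therefore $F$ is a convex function of the $m$ predictions plus $\mu|x|^2/2$.

Multiply the parameters of unit $j$ by $\sqrt{t_j}$. The predictions and $|x|^2$ are then linear in $t\ge0$. If more than $m$ units are nonzero, we can move $t$ without changing the predictions or increasing $|x|^2$ until one unit vanishes. Thus every point is joined by a nonincreasing path to one with at most $m$ nonzero units. In particular, some global minimizer over $\mathbb R^n$ has this form.

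Now scale the remaining units by $\sqrt{1-t}$, and put the units of that minimizer, scaled by $\sqrt t$, in the free positions. By convexity, this path reaches a global minimizer without exceeding its initial value. If the original point $x$ is a basin minimizer, then $Z(x)\subset X^*\subset\operatorname{int}X$, so the whole path stays in $Z(x)$. Hence $x$ is globally optimal, and Theorem 6 applies. ∎

### 4.2 A cusp that traps the method without averaging

Li (2026) considered the semialgebraic Lipschitz function

$$F(r\cos\theta,r\sin\theta)=r\big(1-\tfrac14\sin4\theta-4\sin^42\theta\big),$$

which has no local minimizer. By Proposition 4.1 of that paper, the map $y\mapsto y-\nabla F(y)$ cycles through $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$, and its second iterate has zero derivative at these points.

For the plain subgradient method with constant stepsize, $y^k=x^k/\tau$ follows this map plus the noise. If the noise is bounded by a sufficiently small constant, a neighborhood of the cycle is invariant. For every $\tau$, there is thus an open set of initial points from which $|x^k|\le2\tau$ forever.

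Now take $\ell=F$, let $X$ be the unit disk, and let the perturbation be uniform on a ball of that small radius. By Theorem 5, the STS method spends an expected long-run fraction at most $e^{-c_*/\tau}$ of its iterations in $\{|x|\le1/2\}$, from every initial point. Subgradient averaging therefore cannot be dropped from the theorem.

## References

J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.

A. Barakat, P. Bianchi, W. Hachem, and S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. *Electron. J. Stat.*, 15, 2021.

P. Bianchi, W. Hachem, and S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. *Set-Valued Var. Anal.*, 30, 2022.

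P. Bianchi, W. Hachem, and S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.*, 49, 2024.

J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 188, 2021.

D. Davis, D. Drusvyatskiy, and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. *Found. Comput. Math.*, 26, 2026.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

J. Guerand and C. Mouhot. Quantitative De Giorgi methods in kinetic theory. *J. Éc. polytech. Math.*, 9, 2022.

M. Gürbüzbalaban, A. Ruszczyński, and L. Zhu. A stochastic subgradient method for distributionally robust non-convex learning. arXiv:2006.04873, 2020.

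B. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.

T. Le. Nonsmooth nonconvex stochastic heavy ball. arXiv:2304.13328, 2023.

J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.

S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.

C. Lobry. Controllability of nonlinear systems on compact manifolds. *SIAM J. Control*, 12, 1974.

V. Mikhalevich, A. Gupal, and V. Norkin. *Nonconvex Optimization Methods*. Nauka, 1987.

J. Moser. A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.*, 17, 1964.

V. Norkin. Generalized-differentiable functions. *Cybernetics*, 16, 1980.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18, 1990.

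A. Ruszczyński. Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization. *Optim. Lett.*, 14, 2020.

A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. *SIAM J. Control Optim.*, 59, 2021.

L. Venturi, A. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *J. Mach. Learn. Res.*, 20, 2019.

L. Zhu, M. Gürbüzbalaban, and A. Ruszczyński. Distributionally robust learning with weakly convex losses: convergence rates and finite-sample guarantees. arXiv:2301.06619, 2023.
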